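\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rema}{Remark}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\GC}{\mathcal G}
\newcommand{\DC}{\mathcal D}
\newcommand{\TC}{\mathcal T}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Minimax Rates of Tensor Kernel Recovery for Discrete Spatio-Temporal Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete spatio-temporal Hawkes process of Sheen, Zhu and Xie on an $n_1\times n_2$ grid, with memory depth $p$ and time horizon $K$. Their bound on the total squared error has order $\ln K/\sqrt K$ and contains an empirical condition number. For stationary subcritical processes, we prove that the minimax rate of this error is $n_1n_2p/K$ as soon as $K$ exceeds $p$ by a polylogarithmic factor. The kernel alone can be recovered far more accurately. If its multi-rank sums to at most $rp$, where $1\le r\le n_2\le n_1$, the minimax rate is $p\ln(1+r\wedge K)\ln(1+n_1\wedge K)/K$ once $K$ exceeds $p^4$ by a polylogarithmic factor. One estimator, which does not know the rank, attains both rates. We also replace the factor $\ln K/\sqrt K$ by $\ln K/K$ for the original estimator under the original assumptions.
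\end{abstract}

\section{Introduction}

Hawkes processes model events that raise the rate of later events, such as earthquakes \cite{ogata} and crimes \cite{zhuang}. The main unknown is the kernel, which says how the influence of an event spreads in space and time. When data are binned on a fine grid, the number of kernel coefficients can far exceed the number of time steps.

Sheen, Zhu and Xie \cite{szx} wrote the kernel as a three-way tensor indexed by displacement and lag. They assumed that its multi-rank \cite{kilmer} has a small sum $\gamma$, and they maximized the likelihood under a tensor nuclear norm (TNN) constraint. For a grid of $N=n_1n_2$ sites, their main result \cite[Theorem 3]{szx} bounds the total squared error of the base intensity and the kernel by a quantity of order
\begin{equation}\label{old}
\frac{N\bar J^2\ln(NK)}{\delta_2\sqrt K},
\end{equation}
up to further logarithms. Here $\bar J$ is a data-dependent bound on the intensity, of order at least $\sqrt{\gamma Np}$, and $\delta_2\le1$ is the least eigenvalue of an empirical Gram matrix. Neither a lower bound on $\delta_2$ nor a lower bound on the risk is given.

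Faster decay in the horizon is known in related models. Juditsky et al.\ \cite{jnxx} obtain squared errors of order $1/K$ for Bernoulli processes, again in terms of empirical condition numbers. Davis and Kresin \cite{davis} prove parametric upper and lower bounds for continuous-time Hawkes processes of fixed dimension. In high dimensions, Bacry et al.\ \cite{bacry} prove oracle inequalities involving a restricted eigenvalue. Sparse or low-rank log-linear autoregressions with sign restrictions or saturation are treated in \cite{hall,mark}, and low-rank tensor regression for point processes in \cite{tang}. Linkerh\"agner et al.\ \cite{link} recover the support of a sparse, weakly interacting network from a horizon logarithmic in its size. To our knowledge, no earlier work gives the optimal dependence on the grid, the memory and the rank for a translation-invariant kernel.

This paper determines that dependence, with no logarithmic gap, for stationary subcritical processes. The bounds contain no condition number. The counts are unbounded, the kernel may be dense, and the horizon may be polylogarithmic in $N$. The rates differ from what a parameter count suggests. The total error has order $Np/K$ for every rank, while the kernel error is logarithmic in the rank of the slices and stays bounded as the grid grows. The reason for the latter is that each kernel coefficient is shared by all pairs of sites with the same displacement, so the noise concentrates near the corners of the tensor.

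Section 2 recalls the model, Section 3 states the guarantees, and Section 4 defines the estimator. Section 5 works out examples and Section 6 concludes. All proofs are in the Appendix.

\section{Model}
\subsection{Discrete Hawkes processes}

Write $[n]=\{1,\dots,n\}$. Let $S=[n_1]\times[n_2]$ be the grid, $N=n_1n_2\ge2$ its size, and $U=S-S$ the set of displacements. We label the axes so that $n_1\ge n_2$. The parameters are a base intensity $\mu\in\R^S$ and a kernel $\GC\in\R^{U\times[p]}$, both nonnegative. Given the history before time $k$, the counts $Z_{s,k}$, $s\in S$, are independent, with
\begin{equation}\label{model}
Z_{s,k}\sim{\rm Poisson}(\Delta\lambda_{s,k}),\qquad
\lambda_{s,k}(\mu,\GC)=\mu_s+\sum_{l=1}^p\sum_{s'\in S}\GC_{s-s',l}Z_{s',k-l}.
\end{equation}
Here $\Delta$ is the volume of a bin. We observe the counts at times $1-p\le k\le K$. This is the model of \cite{szx} with the kernel indices centered.

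The number of ordered pairs of sites with displacement $u$ is
\[
w(u)=w_1(u_1)w_2(u_2),\qquad w_i(u_i)=n_i-|u_i|.
\]
Each $w_i$ takes any value at most twice. Besides the entrywise norms $\|X\|_1$ and $\|X\|_F$, we use
\[
\|X\|_w^2=\sum_{u,l}w(u)|X_{u,l}|^2,\qquad \|X\|_{1/w}^2=\sum_{u,l}\frac{|X_{u,l}|^2}{w(u)}.
\]
The plain norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\subsection{Low-rank tensor structure}

For a real or complex tensor $X$, let $\widetilde X^{(1)},\dots,\widetilde X^{(p)}$ be the slices obtained by applying the unitary discrete Fourier transform in the lag. Their ranks form the multi-rank of $X$, and $\rk X$ denotes the sum of these ranks. Pool the singular values of all slices as $\varsigma_1(X)\ge\varsigma_2(X)\ge\cdots$, padded with zeros. Keeping the largest $\gamma$ of them gives a best Frobenius approximation of $X$ among complex tensors with $\rk\le\gamma$. We call it the truncated tensor SVD.

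The formula $\|X\|_{(\gamma)}^2=\sum_{i\le\gamma}\varsigma_i(X)^2$ defines a norm, and we use the same notation for matrices. Von Neumann's trace inequality gives
\begin{equation}\label{dual}
|\la X,X'\ra|\le\|X\|_{(\gamma)}\|X'\|_F\qquad\text{if }\rk X'\le\gamma .
\end{equation}
In this normalization, $\|X\|_{\rm TNN}=\sqrt p\sum_i\varsigma_i(X)$.

\subsection{Problem formulation}

The loss in \cite{szx} is
\[
R=\|\widehat\mu-\mu\|_F^2+\|\widehat\GC-\GC\|_F^2 .
\]
The estimator there minimizes $F=\sum_{k=1}^K\sum_s[\Delta\lambda_{s,k}-Z_{s,k}\ln(\Delta\lambda_{s,k})]$ over
\[
\DC=\big\{(\mu,\GC):\ a_1\le\mu_s\le b_1,\ a_2\le\GC_{u,l}\le b_2,\ \|\GC\|_{\rm TNN}\le b_2\sqrt{\gamma|U|p}\big\},
\]
where $a_i,b_i\ge0$. We call it the TNN estimator.

A deterministic rate requires some stability condition. For example, if $\Delta\GC_{0,1}>1$ and all other entries vanish, each site is a supercritical branching process with immigration, whose immigration mean cannot be estimated consistently \cite{wei}. We therefore fix $0<a_1<b_1$ and a bound $\rho\in(0,1)$ on the branching ratio, and set
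\[
\Theta_\gamma=\big\{(\mu,\GC):\ a_1\le\mu_s\le b_1,\ \GC\ge0,\ \Delta\|\GC\|_1\le\rho,\ \rk\GC\le\gamma\big\}.
\]
The class $\Theta_\infty$ has no rank restriction. In statements about these classes the process is stationary. Throughout, $c$ and $C$ denote positive constants that depend only on $\Delta a_1$, $\Delta b_1$ and $\rho$. In particular, they do not depend on $n_1,n_2,p,\gamma$ or $K$.

\section{Theoretical guarantee}

The following quantity replaces the number of kernel parameters.

\begin{definition}
For an integer $\gamma\ge1$, let $r_\gamma=\min\{\lceil\gamma/p\rceil,n_2,K\}$ and
\[
\Psi(\gamma)=(\gamma\wedge p)\Big\{\ln(1+r_\gamma)\,\ln\big(1+(n_1\wedge K)\big)+\ln\frac{ep}{\gamma\wedge p}\Big\}.
\]
\end{definition}

The function $\Psi$ is nondecreasing, and $1\le\Psi\le2Np$. Our main result is the following pair of theorems.

\begin{theorem}[Estimation error]\label{upper}
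There is a constant $C$ such that, for every $(\mu,\GC)\in\Theta_\infty$, the output of Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[(a)] If $K\ge Cp\ln^3(NK)$, then
\[
\E R\le C\,\frac{Np}{\Delta^2K}.
\]
\item[(b)] If $K\ge Cp^4\ln^8(NK)$, then
\[
\E\|\widehat\GC-\GC\|_F^2\le C\min_{\gamma\ge1}\Big\{\frac{\Psi(\gamma)}{\Delta^2K}+\sum_{i>\gamma}\varsigma_i(\GC)^2\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{lower}
Let $(\widehat\mu,\widehat\GC)$ be any estimator.
\begin{itemize}
\item[(a)] If $\gamma\ge1$ and $K\ge p$, then $\sup_{\Theta_\gamma}\E\|\widehat\mu-\mu\|_F^2\ge cNp/(\Delta^2K)$.
\item[(b)] If $\gamma\ge3\wedge p$ and $K\ge p^4$, then $\sup_{\Theta_\gamma}\E\|\widehat\GC-\GC\|_F^2\ge c\Psi(\gamma)/(\Delta^2K)$.
\end{itemize}
\end{theorem}

\begin{rema}
For fixed $\Delta,a_i,b_i$, the bound \eqref{old} has order at least $\gamma pN^2\ln K/\sqrt K$, even when $\delta_2$ is of order one. Theorem \ref{upper}(a) gives $pN/K$. By Theorem \ref{lower}(a), no low-rank assumption can reduce this further. The benefit of low rank appears only in the error of the kernel.
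\end{rema}

\begin{rema}
If $a_2=0$ and $\rho\le\Delta b_2$, then $\Theta_\gamma\subset\DC$, because $\|\GC\|_{\rm TNN}\le\sqrt{p\gamma}\|\GC\|_1$ on $\Theta_\gamma$. Since $\rho\in(0,1)$ is arbitrary, the lower bounds also hold over $\DC$ when $0=a_2<b_2$, with $c$ depending on $\Delta b_2$ in place of $\rho$.
\end{rema}

To prove Theorem \ref{upper}, we construct a pilot estimator whose error in every direction $v$ has second moment of order at most $\|v\|_{1/w}^2/K$. This gives (a). For (b), we show that a slice of the leading error term has little energy in its top $q$ singular values. Its $O(q)$ outermost rows and columns contribute a harmonic sum, and the rest is controlled by a fourth moment. Theorem \ref{lower} uses kernels under which one half of the grid excites the other half, so that the model becomes a Poisson regression.

Together the theorems identify the minimax rates.

\begin{coro}
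For $\gamma\ge1$ and $K\ge Cp\ln^3(NK)$,
\[
\inf_{\widehat\mu,\widehat\GC}\sup_{\Theta_\gamma}\E R\asymp\frac{n_1n_2p}{\Delta^2K}.
\]
For $\gamma\ge3\wedge p$ and $K\ge Cp^4\ln^8(NK)$,
\[
\inf_{\widehat\GC}\sup_{\Theta_\gamma}\E\|\widehat\GC-\GC\|_F^2\asymp\frac{\Psi(\gamma)}{\Delta^2K}.
\]
\end{coro}

Our last result keeps the estimator and the assumptions of \cite{szx}, so it needs neither stability nor stationarity. Let $d=N+|U|p$. As in \cite{szx}, $\delta_2$ is the least eigenvalue of the quadratic form $\vartheta\mapsto K^{-1}\sum_{k=1}^K\sum_s\lambda_{s,k}(\vartheta)^2$ on $\R^d$. Let $J$ be the maximum of $\lambda_{s,k}(\vartheta)$ over $\vartheta\in\DC$, $s\in S$ and $k\in[K]$, so that $J\le\bar J$.

\begin{theorem}[Data-driven error of the TNN estimator]\label{mle}
Let $(\mu,\GC)\in\DC$, $\alpha\in(0,1)$ and $\Lambda=\Delta NKJ+\sum_{k=1}^K\sum_sZ_{s,k}$. For any initial data, with probability at least $1-\alpha$, the TNN estimator satisfies
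\[
R\le\frac{16J}{\Delta K\delta_2}\Big\{d+d\ln\Big(2+\frac\Lambda d\Big)+\ln\frac1\alpha\Big\}
\]
simultaneously for all $K$ with $\delta_2>0$.
\end{theorem}

\section{Algorithm}

We work with $\nu=\Delta\mu$ and $H=\Delta\GC$, and put
\[
\underline\nu=\Delta a_1,\qquad\bar\nu=\Delta b_1,\qquad c_0=\underline\nu/e,\qquad C_0=\bar\nu/(1-\rho)^3 .
\]
There are two tuning constants $A_1,A_2$. They are taken sufficiently large, depending only on $\underline\nu,\bar\nu,\rho$.

We first cut the data into nearly independent segments, as is common for stochastic gradient methods with dependent data \cite{kowshik}. Let $B=\lceil A_1p\ln^2(NK)\rceil$ and $T=\lfloor K/(9B)\rfloor$. For $i\in[3T]$, segment $i$ is
\[
Z^{[i]}_{s,k}=Z_{s,(3i-1)B+k},\qquad s\in S,\quad 1-p\le k\le B.
\]
For $t\in[T]$ and $s\in S$, define
\begin{equation}\label{diff}
Y^t=\frac{Z^{[3t-2]}-Z^{[3t-1]}}{\sqrt2},\qquad
\widehat m_s=\frac1{TB}\sum_{t=1}^T\sum_{k=1}^BZ^{[3t]}_{s,k}.
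\end{equation}
Taking differences removes the $N$ unknown base intensities, a device from panel data analysis \cite{anderson}.

For $h\in\R^{U\times[p]}$, let $\TC(h)$ be the matrix that acts on a segment $y$ by
\[
(\TC(h)y)_{s,k}=\sum_{l,s'}h_{s-s',l}\,y_{s',k-l},\qquad s\in S,\ k\in[B].
\]
Let $\Pi$ restrict a segment to the times in $[B]$, and let $W$ multiply entry $(u,l)$ of a tensor by $w(u)$. Starting from $h_0=0$, we take one preconditioned gradient step for each $Y^t$:
\begin{equation}\label{sgd}
h_t=h_{t-1}-\eta_tW^{-1}\nabla\mathcal L_t(h_{t-1}),\qquad
\mathcal L_t(h)=\frac{\|\Pi Y^t-\TC(h)Y^t\|^2}{2B}.
\end{equation}
The step size is first constant and then decreasing, as in \cite{stich}:
\[
\eta_t^{-1}=4C_0+\tfrac{c_0}2(t-T/2)_+,\qquad t\ge0 .
\]
The pilot estimator is $\check H=h_T$.

Next we denoise the pilot. Let $U_0=\{u:w_1(u_1)\le K^2,\ w_2(u_2)\le K^2\}$, and write $X^0$ for the restriction of a tensor $X$ to $U_0\times[p]$. Since $U_0$ is a product set, $\rk X^0\le\rk X$. On $U_0$ we truncate the tensor SVD at a level
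\begin{equation}\label{select}
\widehat\gamma\in\arg\min_{\gamma\ge1}\Big\{\sum_{i>\gamma}\varsigma_i(\check H^0)^2+\frac{A_2\Psi(\gamma)}K\Big\}.
\end{equation}
This is the rank selection criterion of \cite{bunea} with a different penalty. (For low-rank denoising with a product variance profile in the proportional regime, see \cite{leeb}.) Outside $U_0$ we apply the soft threshold ${\rm soft}(x)={\rm sign}(x)(|x|-1/K)_+$, which exploits the bound on $\|H\|_1$ as in \cite{donoho}. This step is void when $n_1\le K^2$.

Finally, write $(h\star x)_s=\sum_{l,s'}h_{s-s',l}x_{s'}$ for $x\in\R^S$. The stationary means $m_s=\E Z_{s,k}$ satisfy $\nu=m-H\star m$, which gives our estimator of $\nu$.

\begin{algorithm}[H]
\caption{Recovery of the base intensity and the kernel}\label{alg}
\begin{algorithmic}
\REQUIRE The counts, and $\Delta,a_1,b_1,\rho$
\ENSURE $\widehat\mu=\widehat\nu/\Delta$ and $\widehat\GC=\widehat H/\Delta$
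\STATE Form $Y^1,\dots,Y^T$ and $\widehat m$ by \eqref{diff}, and compute $\check H$ by \eqref{sgd}.
\STATE On $U_0$, let $\widehat X$ be the tensor SVD of $\check H^0$ truncated at the level \eqref{select}.
\STATE Outside $U_0$, let $\widehat X_{u,l}={\rm soft}(\check H_{u,l})$.
\STATE Let $\widehat H$ be the Euclidean projection of ${\rm Re}\,\widehat X$ onto $\{h\ge0:\|h\|_1\le\rho\}$.
\STATE Let $\widehat\nu$ be $\widehat m-\check H\star\widehat m$ with its entries clipped to $[\underline\nu,\bar\nu]$.
\end{algorithmic}
\end{algorithm}

With fast Fourier transforms, the cost is $O(NK\ln(NK))$ operations plus one tensor SVD.

\section{Examples}

We evaluate the rates analytically for three classes, assuming the horizon condition of Theorem \ref{upper}(b) and omitting the factor $\Delta^{-2}$. For simplicity, let $n_1=n_2=n$ and $\bar n=n\wedge K$.

\emph{Unrestricted kernels.} The minimax kernel error over $\Theta_\infty$ has order $p\ln^2(\bar n)/K$.

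\emph{Slices of rank one.} The Gaussian example and the synthetic kernels of \cite{szx} have multi-rank at most $(1,\dots,1)$, so we may take $\gamma=p$. The rate over $\Theta_p$ is $p\ln(\bar n)/K$. The low-rank assumption thus saves exactly one logarithm.

\emph{Few temporal frequencies.} For $3\le\gamma\le p$, the rate is $\gamma\ln(\bar np/\gamma)/K$. The part $\gamma\ln(p/\gamma)/K$ is the cost of locating the active frequencies.

\section{Conclusion}

We have found the minimax rates for the total error and for the kernel error in the stationary subcritical model, together with a fast estimator that adapts to the multi-rank. We do not claim that the power $p^4$ in the horizon condition for the kernel is necessary. We have also not determined how the constants behave as $\rho\to1$ or $\Delta a_1\to0$.

\section{Appendix}
\subsection{Proof of Theorem \ref{upper}}

It suffices to bound the errors of $\widehat\nu$ and $\widehat H$. Taking $A_1$ large ensures $B\ge p$. Either horizon condition makes $T/\ln(NK)$ larger than any prescribed constant. In particular, $BT\ge K/18$.

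\subsection*{Cumulants and quadratic forms}

We use the cluster representation \cite{hawkesoakes}. Each cell $y=(s,k)\in S\times\mathbb Z$ receives a Poisson number of immigrants with mean $\nu_y=\nu_s$. An individual at $(s,k)$ has a ${\rm Poisson}(H_{u,l})$ number of children at $(s+u,k+l)$ whenever $s+u\in S$. All these numbers are independent. The total counts form the stationary solution of \eqref{model}. By induction, the expected number of individuals of generation $g$ in any cell is at most $\bar\nu\rho^g$.

Let $\Phi^y_x$ count the members at $x$ of a cluster started at $y$. The array $\Phi^y$ is stochastically dominated by $(\bar\Phi_{x-y})_x$, where $\bar\Phi$ is a cluster on $\mathbb Z^3$ started at the origin with no spatial restriction. Its size $|\bar\Phi|$ is the total progeny of a Poisson branching process with offspring mean at most $\rho$. Hence each moment of $|\bar\Phi|$ is bounded in terms of $\rho$, and $\E|\bar\Phi|^2\le(1-\rho)^{-3}$.

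The counts are compound Poisson, so their joint cumulants are
\[
\cum(Z_{x_1},\dots,Z_{x_q})=\sum_y\nu_y\,\E[\Phi^y_{x_1}\cdots\Phi^y_{x_q}]\ge0
\]
(compare \cite{jovanovic}). Therefore, for every $x_1$,
\begin{equation}\label{cum}
\sum_{x_2,\dots,x_q}\cum(Z_{x_1},\dots,Z_{x_q})\le\bar\nu\sum_y\E\big[\bar\Phi_{x_1-y}|\bar\Phi|^{q-1}\big]\le\bar\nu\,\E|\bar\Phi|^q .
\end{equation}
On any finite set of cells we obtain
\begin{equation}\label{cov}
c_0I\preceq{\rm Cov}(Z)\preceq C_0I.
\end{equation}
The upper bound is the row sum bound \eqref{cum} with $q=2$. For the lower bound, use ${\rm Var}\la v,Z\ra=\sum_y\nu_y\E\la v,\Phi^y\ra^2$ and note that an immigrant is childless with probability at least $1/e$.

We now make the segments independent. In segment $i$, replace the contribution of all immigrants arriving by time $3(i-1)B$ with a fresh independent copy. The new segments are independent and have the stationary law. Every individual removed or added has generation at least $B/p$. So the probability that any segment changes is at most
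\[
2NK\bar\nu\rho^{B/p}/(1-\rho)\le C/K
\]
for $A_1$ large. We always have $\|\widehat H-H\|_F^2\le2$ and $\|\widehat\nu-\nu\|^2\le N\bar\nu^2$. The replacement thus changes the two risks by at most $C/K$ and $CN/K$, respectively. \emph{From now on the segments are taken to be independent.}

The $Y^t$ are then independent and identically distributed, and their covariance satisfies \eqref{cov}. Their odd cumulants vanish. Their even cumulants are nonnegative and obey the bound \eqref{cum}.

\begin{lemma}\label{quad}
For $Y=Y^t$ and every real matrix $Q$,
\[
\E\big(Y^\top QY-\E Y^\top QY\big)^4\le C\|Q\|_F^4 .
\]
\end{lemma}

\begin{proof}
By the moment-cumulant formula, the left side equals
\[
\sum_\pi\sum_{x_1,\dots,x_8}\ \prod_{i=1}^4Q_{x_{2i-1}x_{2i}}\prod_{b\in\pi}\cum(Y_{x_j}:j\in b).
\]
Here $\pi$ runs over the partitions of $[8]$ into blocks of even size, none of which is a pair $\{2i-1,2i\}$. Partitions containing such a pair cancel because of the centering.

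Fix $\pi$. Form a multigraph whose vertices are the blocks and whose $i$th edge joins the blocks containing $2i-1$ and $2i$. All degrees are even, and no component has just one edge. So there is one component with four edges, or there are two with two edges each. Color the edges alternately red and blue along an Euler circuit of each component, and give the indices $2i-1,2i$ the color of edge $i$. There are two edges of each color, and every block contains indices of both colors.

Apply the Cauchy--Schwarz inequality, with the product of cumulants as a nonnegative weight. The term of $\pi$ is at most the geometric mean of
\[
\sum_{x_1,\dots,x_8}\ \prod_{i\text{ red}}Q_{x_{2i-1}x_{2i}}^2\prod_{b\in\pi}\cum(Y_{x_j}:j\in b)
\]
and its blue counterpart. Sum first over the blue variables. Each block has a fixed red variable, so it contributes at most $C$ by \eqref{cum}. The sum over the red variables then gives $\|Q\|_F^4$. The blue counterpart is bounded in the same way.
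\end{proof}

\subsection*{Error of the pilot estimator}

\begin{lemma}\label{pilot}
We can write $\check H-H=\Xi+\Upsilon$, where $\Xi=\sum_{t=1}^T\zeta_t$ is a sum of independent centered real tensors and, for all real $v$,
\begin{equation}\label{mom}
\big(\E\la v,\zeta_t\ra^4\big)^{1/2}\le\frac{\sigma^2}T\|v\|_{1/w}^2,\qquad
\E\la v,\Upsilon\ra^2\le\frac{CB}{K^2}\|v\|_{1/w}^2 .
\end{equation}
Here $\sigma^2=C_1/K$ for a constant $C_1$. In particular,
\begin{equation}\label{alldir}
\E\la v,\check H-H\ra^2\le C\|v\|_{1/w}^2/K.
\end{equation}
\end{lemma}

\begin{proof}
We treat tensors as vectors. Put $\TC_v=\TC(W^{-1/2}v)$, and define a symmetric matrix $\Gamma_t$ and a vector $\xi_t$ by
\[
\la v,\Gamma_tv'\ra=\tfrac1B\la\TC_vY^t,\TC_{v'}Y^t\ra,\qquad
\la v,\xi_t\ra=\tfrac1B\la\TC_vY^t,(\Pi-\TC(H))Y^t\ra .
\]
By \eqref{sgd}, the error $e_t=W^{1/2}(h_t-H)$ satisfies $e_t=(I-\eta_t\Gamma_t)e_{t-1}+\eta_t\xi_t$.

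Counting entries gives $\|\TC_v\|_F^2=B\|v\|^2$. Also $\|\TC(h)\|\le\|h\|_1$, since $\TC(h)$ is a linear combination of partial shifts. These facts have three consequences.

First, $\Gamma=\E\Gamma_t$ satisfies $c_0I\preceq\Gamma\preceq C_0I$ by \eqref{cov}.

Second, $\E\xi_t=0$. Indeed, the entries of $(\Pi-\TC(H))Y^t$ at time $k$ have mean zero given the earlier values of the two segments, and those values determine the entries of $\TC_vY^t$ at time $k$. The matrix of the quadratic form $\la v,\xi_t\ra$ has Frobenius norm at most $2\|v\|/\sqrt B$, so Lemma \ref{quad} gives
\begin{equation}\label{xi}
\E\la v,\xi_t\ra^4\le C\|v\|^4/B^2 .
\end{equation}

Third, coordinate $(u,l)$ of $\Gamma_tv$ is a quadratic form whose matrix has squared Frobenius norm at most $\|v\|^2/(Bw(u))$. Since $\sum_u1/w(u)\le C\ln^2N$, Lemma \ref{quad} gives, for $A_1$ large,
\begin{equation}\label{mult}
\E\|(\Gamma_t-\Gamma)v\|^2\le\frac{Cp\ln^2N}B\|v\|^2\le\frac{c_0C_0}2\|v\|^2 .
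\end{equation}

Following the perturbation method of \cite{aguech}, split $e_t=f_t+g_t$, where $f_0=0$, $g_0=e_0$ and
\[
f_t=(I-\eta_t\Gamma)f_{t-1}+\eta_t\xi_t,\qquad
g_t=(I-\eta_t\Gamma)g_{t-1}-\eta_t(\Gamma_t-\Gamma)e_{t-1}.
\]
Let $y_t=c_0\eta_t\le1/4$. The choice of step sizes gives
\[
\|I-\eta_t\Gamma\|\le1-y_t,\qquad(1-y_t/2)\eta_{t-1}\le\eta_t,\qquad\eta_T\le4/(c_0T).
\]
Set $\phi_t=\|\E f_tf_t^\top\|$ and $\psi_t=\|\E g_tg_t^\top\|$. The last term in each recursion is centered given $Y^1,\dots,Y^{t-1}$. By \eqref{xi}, $\phi_t\le(1-y_t)^2\phi_{t-1}+C\eta_t^2/B$. Since $(1-y_t)^2\eta_{t-1}\le(1-y_t)\eta_t$, induction gives $\phi_t\le C\eta_t/B$.

By \eqref{mult} and the independence of $\Gamma_t$ and $e_{t-1}$,
\[
\psi_t\le(1-y_t)^2\psi_{t-1}+c_0C_0\eta_t^2(\phi_{t-1}+\psi_{t-1})
\le(1-\tfrac32y_t)\psi_{t-1}+C\eta_t^3/B,
\]
where we used $c_0C_0\eta_t^2\le y_t/4$. Since $1-\frac32y_t\le(1-y_t/2)^3$, we have $(1-\frac32y_t)\eta_{t-1}^2\le(1-y_t/2)\eta_t^2$. Induction now gives
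\[
\psi_T\le C\eta_T^2/B+\psi_0\prod_{t\le T}(1-\tfrac32y_t)\le\frac C{BT^2}+Ne^{-cT}\le\frac{CB}{K^2}.
\]
Here $\psi_0=\|H\|_w^2\le N$, and the last step uses that $T/\ln(NK)$ is large. So $\Upsilon=W^{-1/2}g_T$ satisfies \eqref{mom}.

Finally, $f_T=\sum_tP_t\xi_t$ with $P_t=\eta_t\prod_{i=t+1}^T(I-\eta_i\Gamma)$. As $1-y_i\le\eta_i/\eta_{i-1}$, we have $\|P_t\|\le\eta_T$. By \eqref{xi}, the tensors $\zeta_t=W^{-1/2}P_t\xi_t$ satisfy \eqref{mom}.
\end{proof}

\subsection*{Upper bound for the total error}

We prove (a). Clipping cannot increase the error of $\widehat\nu$, and before clipping this error equals
\[
(\widehat m-m)-H\star(\widehat m-m)-(\check H-H)\star\widehat m .
\]
By \eqref{cov}, $\E(\widehat m_s-m_s)^2\le C/K$. Since $\|H\star x\|\le\|x\|$, the first two terms have mean square at most $CN/K$. The vector $\widehat m$ is independent of $\check H$, and $\E\widehat m_s^2\le C$. Thus \eqref{alldir} gives
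\[
\E\|(\check H-H)\star\widehat m\|^2\le\frac{Cp}K\sum_{s,s'}\frac1{w(s-s')}=\frac{Cp|U|}K\le\frac{4CpN}K .
\]

For the kernel, taking the real part and projecting give $\|\widehat H-H\|_F\le\|\widehat X-H\|_F$. By \eqref{alldir}, $\E\|\check H-H\|_F^2\le CpN/K$. Comparing $\widehat\gamma$ with the full rank in \eqref{select}, and noting that the soft threshold moves each entry by at most $1/K$, we get
\[
\|\widehat X-\check H\|_F^2\le2A_2Np/K+4Np/K^2 .
\]
This proves (a).

\subsection*{Upper bound for the singular values of the noise}

Assume now the horizon condition of (b). Then $B\le K^{1/4}$ and $T\ge K^{3/4}/18$. Let $L_i$ be the sum of $1/w_i(u_i)$ over those $u_i$ with $w_i(u_i)\le K^2$, and let $L=L_1L_2$. We have
\begin{equation}\label{L}
1\le L_2\le L_1,\qquad L_i\le C\ln\big(1+(n_i\wedge K)\big),\qquad pL\le CK^{1/4}.
\end{equation}

\begin{lemma}\label{kyfan}
There is a constant $C_2$ such that the function
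\[
\varphi(X)=\sup_{\gamma\ge1}\big(\|X\|_{(\gamma)}^2-C_2\sigma^2\Psi(\gamma)\big)_+
\]
satisfies $\E\varphi(\Xi^0)\le C\sigma^2$.
\end{lemma}

\begin{proof}
All tensors in this proof are restricted to $U_0\times[p]$. Let $z_1,\dots,z_T$ be independent standard Gaussian variables, independent of the data, and put $\Omega=\sum_tz_t\zeta_t$. Since $\varphi$ is convex, symmetrization followed by Jensen's inequality in the $|z_t|$ gives
\begin{equation}\label{sym}
\E\varphi(\Xi^0)\le\E\varphi\Big(2\sum_t{\rm sign}(z_t)\zeta_t\Big)\le\E\varphi(\sqrt{2\pi}\,\Omega).
\end{equation}

\emph{Step 1: a good event.} Let $M_{tj}$ be the $j$th Fourier slice of $\zeta_t$, and put
\[
\Sigma=\sum_t{\rm vec}(\zeta_t){\rm vec}(\zeta_t)^\top,\qquad V_j=\sum_tM_{tj}M_{tj}^*,\qquad V_j'=\sum_tM_{tj}^*M_{tj}.
\]
By Minkowski's inequality, the first bound in \eqref{mom} extends to $|\la v,\zeta_t\ra|$ for complex $v$. The Fourier transform is unitary and acts only on the lag. Hence
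\[
\E\Sigma\preceq\sigma^2I,\qquad\E V_j\preceq\sigma^2L_2\diag(1/w_1),\qquad\E V_j'\preceq\sigma^2L_1\diag(1/w_2).
\]
Minkowski's inequality also gives $\E\|M_{tj}\|_F^4\le(\sigma^2L/T)^2$ and $\E\|\zeta_t\|_F^4\le(\sigma^2pL/T)^2$. By independence, $V_j$, $V_j'$ and $\tr V_j$ have variance at most $\sigma^4L^2/T$, while $\Sigma$ and $\tr\Sigma$ have variance at most $\sigma^4(pL)^2/T$. For matrices, variance refers to the Frobenius norm.

Let $\mathcal E$ be the event that $\|\Sigma\|\le2\sigma^2$ and that, for every $j$,
\[
\tr V_j\le2\sigma^2L,\qquad\|V_j-\E V_j\|_F\vee\|V_j'-\E V_j'\|_F\le\sigma^2K^{-1/10}.
\]
Chebyshev's inequality and \eqref{L} give
\[
\PP(\mathcal E^c)\le\frac{(pL)^2+p+2pL^2K^{1/5}}T\le CK^{-1/4}.
\]
Write $\E_z$ for expectation over the Gaussian variables alone. Since $\E_z\varphi(\sqrt{2\pi}\Omega)\le2\pi\tr\Sigma$, the contribution of $\mathcal E^c$ to \eqref{sym} is at most
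\[
2\pi\sigma^2pL\big(\PP(\mathcal E^c)+T^{-1/2}\big)\le C\sigma^2 .
\]
For the rest of the proof, fix the $\zeta_t$ so that $\mathcal E$ holds.

\emph{Step 2: one slice.} Let $\Omega_j=\sum_tz_tM_{tj}$. We claim that for every integer $q\ge1$,
\begin{equation}\label{slice}
\E_z\|\Omega_j\|_{(q)}^2\le C\sigma^2L_1\ln(1+q).
\end{equation}
If $q>K^{1/5}$, this follows from $\E_z\|\Omega_j\|_F^2=\tr V_j\le2\sigma^2L_1L_2$ and \eqref{L}.

Let $q\le K^{1/5}$, so that $K^{-1/10}\le q^{-1/2}$. Let $P$ and $P'$ project onto the rows with $w_1>q$ and the columns with $w_2>q$, respectively. Each removes at most $2q$ coordinates. With $\Omega'=P\Omega_jP'$,
\begin{align*}
\E_z\|\Omega_j-\Omega'\|_F^2&\le\tr\big((I-P)V_j\big)+\tr\big((I-P')V_j'\big)\\
&\le4\sigma^2L_1(1+\ln q)+2\sqrt2\,\sigma^2 .
\end{align*}
Put $M_t=PM_{tj}P'$. Then $0\preceq\sum_tM_tM_t^*\preceq PV_jP$. Since $\sum_{a>q}a^{-2}\le1/q$,
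\[
\Big\|\sum_tM_tM_t^*\Big\|_F\le\sigma^2L_1\sqrt{2/q}+\sigma^2/\sqrt q\le3\sigma^2L_1/\sqrt q .
\]
The same bound holds for $\sum_tM_t^*M_t$. Wick's formula gives
\[
\E_z\tr\big((\Omega'\Omega'^*)^2\big)=\Big\|\sum_tM_tM_t^*\Big\|_F^2+\Big\|\sum_tM_t^*M_t\Big\|_F^2+\sum_{t,t'}\tr\big((M_tM_{t'}^*)^2\big).
\]
The last sum has modulus at most $\sum_{t,t'}\|M_tM_{t'}^*\|_F^2=\|\sum_tM_t^*M_t\|_F^2$. So the total is at most $27\sigma^4L_1^2/q$. By Cauchy--Schwarz, $\|\Omega'\|_{(q)}^4\le q\tr((\Omega'\Omega'^*)^2)$. Hence $\E_z\|\Omega'\|_{(q)}^2\le\sqrt{27}\sigma^2L_1$, and \eqref{slice} follows.

\emph{Step 3: all slices and all ranks.} For a vector $\mathbf q=(q_1,\dots,q_p)$ of nonnegative integers with sum $\gamma$, define a seminorm by $\|\Omega\|_{\mathbf q}^2=\sum_j\|\Omega_j\|_{(q_j)}^2$, where $\|\cdot\|_{(0)}=0$. Then $\|\Omega\|_{(\gamma)}=\max_{\mathbf q}\|\Omega\|_{\mathbf q}$. The maximum is over at most $N_\gamma=\binom{\gamma+p}p$ vectors. By \eqref{slice} and concavity,
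\[
\E_z\|\Omega\|_{\mathbf q}^2\le C\sigma^2L_1p\ln(1+\gamma/p).
\]
Both $\|\Omega\|_{\mathbf q}$ and $\|\Omega\|_F$ are Lipschitz in $z$ with constant $\|\Sigma\|^{1/2}\le\sqrt2\sigma$. By Gaussian concentration \cite[Section 1.1]{ledoux}, a nonnegative function $f$ with this Lipschitz constant satisfies $f^2\le2\E_zf^2+8\sigma^2x$ with probability at least $1-e^{-x}$.

Apply this to each $\|\Omega\|_{\mathbf q}$ at level $x+3\ln N_\gamma$, and to $\|\Omega\|_F$ at level $x$. Since $N_\gamma\ge\gamma+1$, we have $\sum_\gamma N_\gamma^{-2}\le1$. So with probability at least $1-2e^{-x}$, for all $\gamma$,
\[
\|\Omega\|_{(\gamma)}^2\le C\sigma^2\min\big\{L_1p\ln(1+\gamma/p)+\ln N_\gamma,\ pL\big\}+8\sigma^2x .
\]
The minimum is at most $C\Psi(\gamma)$. For $\gamma\le p(n_2\wedge K)$, use its first term and the bound $\ln N_\gamma\le(\gamma\wedge p)\ln\frac{e(\gamma+p)}{\gamma\wedge p}$. For larger $\gamma$, use its second term and \eqref{L}. Integrating in $x$ gives $\E_z\varphi(\sqrt{2\pi}\Omega)\le32\pi\sigma^2$ for $C_2$ large.
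\end{proof}

\subsection*{Upper bound for the kernel error}

We prove (b). By \eqref{mom}, $\E\|\Upsilon\|_F^2\le CBp\ln^2(N)/K^2\le C/K$.

Fix $\gamma\ge1$. Let $X$ be the tensor SVD of $H$ truncated at level $\gamma$, and let $D=\widehat X^0-X^0$. Since $\rk X^0\le\gamma$, the choice \eqref{select} implies
\[
\|\check H^0-\widehat X^0\|_F^2+A_2\Psi(\widehat\gamma)/K\le\|\check H^0-X^0\|_F^2+A_2\Psi(\gamma)/K .
\]
Expand the squares, and apply \eqref{dual} with $\rk D\le\gamma+\widehat\gamma$. This gives
\[
\|D\|_F^2\le2\|D\|_F\big(\|\Xi^0\|_{(\gamma+\widehat\gamma)}+\|\Upsilon+H-X\|_F\big)+\frac{A_2}K\big(\Psi(\gamma)-\Psi(\widehat\gamma)\big).
\]
Moreover,
\[
\|\Xi^0\|_{(\gamma+\widehat\gamma)}^2\le\|\Xi^0\|_{(\gamma)}^2+\|\Xi^0\|_{(\widehat\gamma)}^2\le\frac{C_1C_2}K\big(\Psi(\gamma)+\Psi(\widehat\gamma)\big)+2\varphi(\Xi^0).
\]
Take $A_2\ge4C_1C_2$ and use $2x(y+y')\le x^2/2+4y^2+4y'^2$. The terms in $\Psi(\widehat\gamma)$ can then be dropped, leaving
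\[
\tfrac12\|D\|_F^2\le2A_2\Psi(\gamma)/K+8\varphi(\Xi^0)+4\|\Upsilon+H-X\|_F^2 .
\]
By Lemma \ref{kyfan},
\begin{equation}\label{inside}
\E\|\widehat X^0-H^0\|_F^2\le C\Psi(\gamma)/K+C\sum_{i>\gamma}\varsigma_i(H)^2 .
\end{equation}

It remains to treat the entries outside $U_0$. If $h\ge0$ and $|x|\le1/K$, then $|{\rm soft}(h+x)-h|\le\min(h,2/K)$. The soft threshold is $1$-Lipschitz, and $(|x|-1/K)_+\le Kx^2$. Hence, for $u\notin U_0$,
\[
|\widehat X_{u,l}-H_{u,l}|\le\min(H_{u,l},2/K)+K\,\Xi_{u,l}^2+|\Upsilon_{u,l}| .
\]
The squares of the first terms sum to at most $2\|H\|_1/K$. By \eqref{mom} and independence, $\E\Xi_{u,l}^4\le3\sigma^4/w(u)^2$. Also $\sum_{u\notin U_0}w(u)^{-2}\le C/K^2$. The expected squared error outside $U_0$ is therefore at most $C/K+Cp/K^2\le C/K$. Adding this to \eqref{inside} proves (b). \qed

\subsection{Proof of Theorem \ref{lower}}

We use two standard testing bounds \cite[Chapter 2]{tsybakov}. If two laws have Kullback--Leibler (KL) divergence at most $1/2$, every test between them has average error at least $1/4$. If $n$ laws have pairwise divergences at most $I$, Fano's inequality gives average error at least $1-(I+\ln2)/\ln n$. Below, $\epsilon>0$ is a sufficiently small constant.

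\subsection*{Upper bound for the KL divergence}

Call $H\ge0$ \emph{admissible} if it is supported on $\{u_1\ge n_1/2\}$ and $\|H\|_1\le\min(\rho,1-a_1/b_1)$. Pair it with the base intensity
\[
\nu^H_s=\bar\nu\Big(1-\sum_{l,s'}H_{s-s',l}\Big)\in[\underline\nu,\bar\nu],
\]
and let $\PP_H$ be the law of the observations.

The sites with $s_1\le n_1/2$ receive no excitation, so their counts are independent ${\rm Poisson}(\bar\nu)$ variables. The other sites excite no site. Given all counts of the first group, their counts are independent Poisson variables with means
\[
\bar\nu+\sum_{l,s'}H_{s-s',l}(Z_{s',k-l}-\bar\nu)\ge\underline\nu .
\]
Reveal in addition the counts of the first group back to time $1-2p$, which can only increase the divergence. The divergence of ${\rm Poisson}(x)$ from ${\rm Poisson}(y)$ is at most $(x-y)^2/y$. So for admissible $H,H'$ and $K\ge p$,
\begin{equation}\label{kl}
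{\rm KL}(\PP_H\|\PP_{H'})\le(K+p)\frac{\bar\nu}{\underline\nu}\|H-H'\|_w^2\le\kappa K\|H-H'\|_w^2,\qquad\kappa=\frac{2b_1}{a_1}.
\end{equation}

\subsection*{Lower bound for the base intensity}

Let $n_0=\lfloor n_1/2\rfloor\ge n_1/3$. The set $\{u\in U:u_1\ge n_1/2\}$ has at most $N$ elements, and the sum of $w$ over it is $n_0(n_0+1)n_2^2/2\in[N^2/18,N^2]$. Let $H$ equal $\tau=\epsilon/(N\sqrt{pK})$ on this set at every lag, and zero elsewhere. Then $\rk H=1$ and $\|H\|_1\le\epsilon\sqrt{p/K}\le\epsilon$, so $H$ is admissible. By \eqref{kl}, ${\rm KL}(\PP_H\|\PP_0)\le\kappa\epsilon^2\le1/2$. On the other hand,
\[
\|\nu^H-\nu^0\|^2\ge\frac1N\Big(\sum_s(\nu^0_s-\nu^H_s)\Big)^2\ge\frac1N\Big(\frac{\bar\nu p\tau N^2}{18}\Big)^2=c\,\frac{Np}K .
\]
The two-point testing bound proves (a).

\subsection*{Lower bound for the kernel}

For integers $0\le j<p/2$, let $\chi_j(l)=p^{-1/2}\cos(2\pi jl/p)$. These vectors in $\R^p$ are orthogonal. We have $\|\chi_0\|^2=1$, $\|\chi_j\|^2=1/2$ for $j\ge1$, and $|\chi_j|\le\chi_0$ entrywise. The Fourier transform of $\chi_j$ is supported on the frequencies $\pm j$.

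\emph{First term of $\Psi$.} Put
\[
q=\Big\lceil\frac{\gamma\wedge p}2\Big\rceil,\quad M=n_0\wedge\lfloor K^{1/8}\rfloor,\quad r=\min\big\{1\vee\lfloor\gamma/p\rfloor,\ n_2,\ \lfloor K^{1/8}\rfloor\big\}.
\]
For bits $\omega_{a,a',j}$ with $a\in[M]$, $a'\in[r]$ and $0\le j<q$, define
\[
H^\omega_{(n_1-a,\,n_2-a'),\,\cdot}=\frac\epsilon{\sqrt{Kaa'}}\Big(q\chi_0+\sum_{j<q}\omega_{a,a',j}\chi_j\Big),
\]
with all other entries zero. This tensor is nonnegative. Since $K\ge p^4$, it satisfies $\|H^\omega\|_1\le8\epsilon q\sqrt{pMr/K}\le8\epsilon$, so it is admissible. At most $2q-1\le\gamma\wedge p$ of its Fourier slices are nonzero, and each has at most $r$ nonzero columns. Thus $\rk H^\omega\le\gamma$.

Flipping one bit moves $H^\omega$ by a tensor of squared Frobenius norm at least $\epsilon^2/(2Kaa')$, and the tensors for different bits are orthogonal. The displacement concerned has $w=aa'$, so \eqref{kl} bounds the corresponding divergence by $\kappa\epsilon^2\le1/2$. As in Assouad's lemma, draw $\omega$ uniformly and apply the two-point bound to each bit given the others. The average risk of any estimator is at least
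\begin{equation}\label{first}
\frac{cq}K\sum_{a\le M}\frac1a\sum_{a'\le r}\frac1{a'}\ge\frac cK(\gamma\wedge p)\ln\big(1+(n_1\wedge K)\big)\ln(1+r_\gamma).
\end{equation}

\emph{Second term of $\Psi$.} If $p<8\gamma$, this term is at most a constant multiple of the first. So let $p\ge8\gamma$, in which case $\gamma\ge3$. Put $k=\lfloor(\gamma-1)/2\rfloor\ge\gamma/4$ and $n=\lfloor p/\gamma\rfloor\ge8$. Since $kn<p/2$, there are $k$ disjoint groups of $n$ frequencies in $\{1\le j<p/2\}$. Choose $\omega_i$ from group $i$. Let $H^\omega$ vanish except at $u=(n_1-1,n_2-1)$, where $w(u)=1$ and
\[
H^\omega_{u,\cdot}=\beta\Big(k\chi_0+\sum_{i=1}^k\chi_{\omega_i}\Big),\qquad\beta^2=\frac{\epsilon^2\ln n}K .
\]
Then $H^\omega\ge0$, $\rk H^\omega\le2k+1\le\gamma$ and $\|H^\omega\|_1\le2\beta k\sqrt p\le2\epsilon$.

Changing $\omega_i$ moves $H^\omega$ by distance $\beta$ within the span of group $i$, and these spans are orthogonal. The corresponding divergence is at most $\kappa\epsilon^2\ln n\le(\ln n)/6$. Draw $\omega$ uniformly. By Fano's inequality, any guess of $\omega_i$ is wrong with probability at least $1/2$, even given the other coordinates. The average risk is therefore at least
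\[
k\beta^2/8\ge c\gamma\ln(ep/\gamma)/K .
\]
Together with \eqref{first}, this proves (b). \qed

\subsection{Proof of Theorem \ref{mle}}

We combine a mixture of square-root likelihood ratios, in the spirit of \cite{zhang}, with the volume argument of Blum and Kalai \cite{blum}. Let $\theta$ be the true parameter and $\widehat\theta$ the TNN estimator, and define
\[
\mathsf h^2(\vartheta,\vartheta')=\Delta\sum_{k=1}^K\sum_s\Big(\sqrt{\lambda_{s,k}(\vartheta)}-\sqrt{\lambda_{s,k}(\vartheta')}\Big)^2 .
\]
If $Z\sim{\rm Poisson}(x)$, then $\E\sqrt{(y/x)^Ze^{x-y}}=e^{-(\sqrt x-\sqrt y)^2/2}$, where $(y/x)^0=1$ also when $x=0$. Hence, for each $\vartheta\in\DC$,
\[
\mathcal M_K(\vartheta)=\exp\big\{\tfrac12\big(F(\theta)-F(\vartheta)\big)+\tfrac12\mathsf h^2(\vartheta,\theta)\big\}
\]
is a nonnegative martingale in $K$ with mean one. Let $\pi$ be the uniform law on the compact convex set $\DC$, relative to its affine hull. By Ville's inequality, with probability at least $1-\alpha$ we have $\int\mathcal M_K\,d\pi\le1/\alpha$ for all $K$.

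Work on this event and fix $K$. Let $\tau=d/(2d+\Lambda)\le1/2$. The set $(1-\tau)\widehat\theta+\tau\DC$ lies in $\DC$ and has $\pi$-measure at least $\tau^d$. For $\vartheta$ in this set, linearity gives
\[
\lambda_{s,k}(\vartheta)\ge(1-\tau)\lambda_{s,k}(\widehat\theta),\qquad|\lambda_{s,k}(\vartheta)-\lambda_{s,k}(\widehat\theta)|\le\tau J .
\]
Using $F(\widehat\theta)\le F(\theta)$, $-\ln(1-\tau)\le2\tau$ and $(\sqrt x-\sqrt y)^2\le|x-y|$, we obtain
\begin{align*}
F(\vartheta)&\le F(\theta)+\tau\Delta NKJ+2\tau\sum_{k=1}^K\sum_sZ_{s,k},\\
\mathsf h^2(\vartheta,\theta)&\ge\tfrac12\mathsf h^2(\widehat\theta,\theta)-\mathsf h^2(\vartheta,\widehat\theta)\ge\tfrac12\mathsf h^2(\widehat\theta,\theta)-\tau\Delta NKJ .
\end{align*}
So $\ln\mathcal M_K(\vartheta)\ge\frac14\mathsf h^2(\widehat\theta,\theta)-\tau\Lambda$ on this set. Integrating over it, and using $\tau\Lambda\le d$, gives
\[
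\tfrac14\mathsf h^2(\widehat\theta,\theta)\le d+d\ln(2+\Lambda/d)+\ln(1/\alpha).
\]
Finally, $(\sqrt x-\sqrt y)^2\ge(x-y)^2/(4J)$ for $x,y\in[0,J]$. Hence $\mathsf h^2(\widehat\theta,\theta)\ge\Delta K\delta_2R/(4J)$, and the theorem follows. \qed

\end{document}
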